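# Multinomial Random Forest with Fixed Leaf Size: Exact Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Li et al. for the multinomial random forest (MRF) requires both the minimum leaf size $k$ and the label parameter $B_3$ to diverge. We show that neither requirement is needed. In dimension $D\ge2$, an MRF with $t$ trees is consistent for every distribution whose features have a density if and only if $k/n\to0$, $tk\to\infty$ and $tB_3^2\to\infty$. In dimension one, the second condition becomes $k\to\infty$. Thus, for $D\ge2$, a growing forest is consistent with any fixed leaf size, even though its splits depend on the labels, each tree uses the whole sample, and each tree is inconsistent. No smoothness or positivity assumption is made.

## 1 Introduction

The MRF of Li et al. [1] modifies Breiman's random forest (RF) [2] by drawing each split from two impurity-based multinomial distributions. Theorem 1 of [1] states that the MRF is consistent if $k\to\infty$, $k/n\to0$ and $B_3\to\infty$. It assumes an almost everywhere positive density and a continuity condition on the distribution of the split points.

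That theorem makes every tree consistent, so the ensemble plays no role in it. The experiments in [1] use $k=5$, and a tree with fixed $k$ is inconsistent. This regime is difficult for two reasons. There is no vanishing subsample to make the trees nearly independent. Moreover, a label that votes in one tree helps to choose the splits of another.

Can the vote alone restore consistency? We prove that it can when $D\ge2$. Two trees surround a test point with leaves of very different shapes, and these leaves rarely share an observation.

We make three contributions. **1)** We bound the selection bias of the data in a node, uniformly in its depth, and show that the splitting rule erases this bias from time to time. **2)** We deduce that the leaves of two trees have asymptotically no estimation point in common, and that this removes the label noise from the vote. **3)** We obtain necessary and sufficient conditions on $(k,t,B_3)$ in every dimension. They contain the theorem of [1], without its two extra distributional assumptions.

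## 2 Related Work

### 2.1 Consistent Random Forests

Most consistency results for RF variants pass through the consistency of a single tree [1, 3, 5, 6, 8]. Chen, Wang and Lei [7] state a strong consistency theorem for a modified MRF. It keeps the distributional assumptions of [1] and requires $k/\log n\to\infty$.

Inconsistent base trees have been handled when each tree is grown on a vanishing fraction of the data [9, 10, 11, 12]. The closest positive result without subsampling is due to Arnould, Boyer and Scornet [13]. They prove consistency of fully grown median forests for uniform features and regression functions with bounded derivatives. Median splits ignore the labels. The idea that different cell shapes reduce variance comes from [4, 13].

On the negative side, bounded leaves cause inconsistency in dimension one, both for nonadaptive forests [14] and for CART forests [15]. Our one-dimensional counterexample uses the device of [15], which is to prescribe the responses of the nearest observations. We know of no earlier consistency theorem for a forest with label-dependent splits, fixed leaf size and no vanishing subsampling.

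### 2.2 Privacy-Preservation

The random choices of the MRF are modelled on the exponential mechanism [16], so each reveals a bounded amount of information. Controlling selection bias by information is a known principle [17]. We combine it with the splitting technique for minorized Markov kernels [18].

## 3 Multinomial Random Forests

The data $(X_i,Y_i)_{i\le n}$ and the test pair $(X,Y)$ are i.i.d. in $\mathbb R^D\times\{1,\dots,K\}$, with $D$ and $K\ge2$ fixed. The law $\mu$ of $X$ has a density, and $\eta(x)$ is the vector of class probabilities. Increasing transformations of the features do not affect the algorithm, so we take $X\in[0,1]^D$.

### 3.1 Training Set Partition

Each tree independently draws a uniform set $S$ of $s$ indices, its *structure points*. The others are its *estimation points*. We assume $s/n\to\rho\in(0,1)$. The default in [1] is $\rho=1/2$.

### 3.2 Tree Construction

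Consider a node with $m\ge2$ structure points. The split $(j,r)$, where $1\le r<m$, cuts feature $j$ at its $r$-th smallest value among these points. The point supplying this value is the *pivot*, and it goes to the left child.

The feature is drawn from $\operatorname{softmax}(B_1\hat I/2)$, where $\hat I$ is the min–max normalized vector of the largest impurity decreases of the features. Then $r$ is drawn from $\operatorname{softmax}(B_2\hat I^{(j)}/2)$, where $\hat I^{(j)}$ is the normalized vector of decreases along feature $j$. A constant vector is normalized to zero. We assume that $B_1,B_2\ge0$ stay bounded, say $e^{(B_1+B_2)/2}\le\Lambda$.

The *pattern* of a node consists of the labels and the $D$ orderings of its structure points, up to renaming the points. We use three properties of the splitting rule. It depends only on the pattern, it treats the features symmetrically, and

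$$\frac{1}{\Lambda D(m-1)}\le \Pr\big((j,r)\mid\text{pattern}\big)\le\frac{\Lambda}{D(m-1)}.\tag{1}$$

Every leaf must contain at least $k$ estimation points, where $1\le k\le n-s$. If the drawn split violates this requirement, it is *rejected* and the node becomes a leaf. A node with one structure point is also a leaf. This follows the text and the consistency proof of [1]. The pseudocode there tests the size of the parent instead, which can leave a leaf empty.

### 3.3 Prediction

Let $\hat\eta$ be the vector of label frequencies of the estimation points in the leaf containing $x$. The tree votes for class $c$ with probability

$$\pi_c(\hat\eta)\propto\exp(B_3\hat\eta_c/2).$$

We allow $B_3=\infty$, which means a majority vote in the leaf. The forest elects the class with the most votes among its $t$ trees. All ties are broken uniformly. The parameters $k,t,B_3$ may depend on $n$.

## 4 Consistency Theorem and Its Consequence for Privacy

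The proofs are given in the Appendix. Constants $C$ depend only on $D,\Lambda,\rho$.

### 4.1 Consistency

#### 4.1.1 Preliminaries

**Definition 1.** The forest is *consistent* if its error probability, averaged over the data and its own randomness, tends to the Bayes risk.

Write $|A|$ for the volume of a box $A$, and $P_A$ for the law of $(X,Y)$ given $X\in A$. A law on $A\times\{1,\dots,K\}$ is *homogeneous* if the position is uniform and the label is independent of it. Let $\iota(A)$ be the total variation distance from $P_A$ to the set of homogeneous laws.

**Definition 2 (Cells and the tagged path).** The *full tree* $T$ is grown without rejections until every node has one structure point. It does not depend on the estimation points, and the MRF tree is a pruning of it. An *$M$-cell* is a maximal node with at most $M$ structure points, and $Q_M(x)$ is the $M$-cell containing $x$.

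The *tag* is a uniformly chosen structure point. Its nodes are $A_0\supset A_1\supset\cdots$, with counts $m_0,m_1,\dots$. Equivalently, this path chooses each child with probability proportional to its count. It stays put once $m_\ell=1$. Set

$$\ell(M)=\min\{\ell:m_\ell\le M\},\qquad u_\ell=\frac{m_{\ell+1}}{m_\ell},\qquad v_\ell=\frac{\mu(A_{\ell+1})}{\mu(A_\ell)}.$$

Let $N$ be the index set of the estimation points in the MRF leaf containing $X$. Primes refer to a second tree, drawn independently given the data.

**Definition 3 (Coins).** Put $p=1/(3\Lambda)$. At each node, toss an independent coin $\xi$ that equals each $j\in\{1,\dots,D\}$ with probability $p/D$, and equals $0$ otherwise. If $\xi=j$, make a *free split*: use feature $j$ and a uniform integer $r\in[m/3,2m/3]$. If $\xi=0$, draw from the residual law.

There are at least $(m-1)/3$ integers in that interval. By (1), the residual law therefore exists, and its probabilities are at most $2\Lambda/(D(m-1))$. The coins are only a representation of the original rule. We continue tossing them after the path stops.

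**Definition 4 (Histories).** We use three filtrations along the tagged path. Each has a hidden object and a reference law.

- The *plain history* contains $S$ and $S'$. For each earlier step it records the coin, the split, the index and data of the pivot, the side taken by every index, and the child followed. The structure points of $A_\ell$ that have not been pivots are hidden. Under the reference law they are i.i.d. from $P_{A_\ell}$.
- The *informed history* also contains $T'$ and the data indexed by $S'$. These points are removed from the hidden object.
- The *rank history* is used only for homogeneous data. It records the coins, splits and children. The pattern of $A_\ell$ is hidden, and its reference law is the pattern law of $m_\ell$ i.i.d. points.

In each case, $H_\ell$ is the relative entropy of the conditional law of the hidden object with respect to its reference law. We set $H_\ell=0$ if $m_\ell=1$. Note that $H_0=0$.

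A pivot for feature $j$ has the largest $j$-th coordinate in every later node containing it. Hence a node contains at most $D$ earlier pivots.

We use the following standard facts.

- Relative entropy satisfies the chain rule and data processing. It is superadditive when the reference is a product law.
- $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)}$, and $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- The empirical distribution function of $h$ i.i.d. variables has uniform error greater than $y$ with probability at most $2e^{-2hy^2}$ (the DKW inequality [19]).
- A square-integrable function of independent variables has an orthogonal decomposition $f=\sum_Uf_U$, where $f_U$ depends only on the variables in $U$ and has mean zero in each of them [20].

#### 4.1.2 Sketch Proof of the Consistency

The proof has three steps: **(1)** the data in a node are not too biased, so leaves are small and representative; **(2)** one tree cannot predict the leaf shapes of another; **(3)** small overlap between leaves makes the noise average out.

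**Lemma 1.** For each history, the following hold.

(a) For $1\le M\le s$, we have $\mathbb EH_{\ell(M)}\le C$ and $\mathbb E\sum_{\ell<\ell(M)}(1+H_\ell)m_\ell^{-1/2}\le CM^{-1/2}$.

(b) Let $D\ge2$. From a stopping time $\sigma$, divide the steps into blocks of length $L$. At the start of each block, choose a target feature using the history. Let $\tau$ be the end of the first block whose coins all equal its target. Then
$$\mathbb EH_\tau\le(2/3)^L(\mathbb EH_\sigma+CL).$$
For the plain history, the same bound holds if the indicator of an event determined by $(A_\sigma,T')$ is added at time $\sigma$.

**Lemma 2.** Let $1\le M\le s$.

(a) For an event determined by the data, the trees and an $M$-cell, using $Q_M(X)$ instead of $A_{\ell(M)}$ changes its probability by at most $CM^{-1/2}$.

(b) Except with probability $CM^{-1/2}$, the path is *$M$-regular*, meaning that $\sum_{\ell<\ell(M)}|\log(v_\ell/u_\ell)|\le1/3$. In that case $m_\ell/2\le s\mu(A_\ell)\le2m_\ell$ for $\ell\le\ell(M)$. The same holds for the path to $X$.

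(c) The leaf containing $X$ lies in $Q_M(X)$, except with probability $C\sqrt{k/M}$.

(d) As $M/M'\to0$ with $M'\le s$, the ratio of each side of $Q_M(X)$ to the corresponding side of $Q_{M'}(X)$ tends to zero in probability, uniformly in $n$. If $M=o(n)$, then $\operatorname{diam}Q_M(X)$ and $\iota(Q_M(X))$ tend to zero in probability.

**Lemma 3.** Suppose that $k$ is fixed, or that $k\to\infty$ and $k/n\to0$. Then
$$\frac1{|N|}\sum_{i\in N}\|\eta(X_i)-\eta(X)\|_1\to0\quad\text{in probability}.$$
If $k$ is fixed, $|N|$ is bounded in probability.

These lemmas complete step (1). For step (2), let $e(1)=1$, $e(2)=-1$, and $e(j)=0$ for $j>2$. Starting from a node, follow the tag until it is isolated, and define
$$Z=\sum_\ell e(j_\ell)\log u_\ell,$$
where $j_\ell$ is the split feature. This statistic approximates the change in the logarithm of the aspect ratio.

**Lemma 4.** Let $D\ge2$ and $J\in\mathbb N$. There is $c=c(D,\Lambda,J)>0$ such that, for every $W>0$ and all $h\ge h_0(W,D,\Lambda,J)$, the following holds. Let a node contain $h$ i.i.d. homogeneous points and at most $D$ fixed points. Let point $1$ be the tag, and let $1\in I\subset\{1,\dots,h\}$ with $|I|\ge h/J+2$. Then every function $\zeta$ of $X_1$ and the points outside $I$ satisfies
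$$\Pr(|Z-\zeta|>W)\ge c.$$

The constant $c$ does not depend on $W$. This permits a zero–one argument, which gives the next lemma.

**Lemma 5.** If $D\ge2$ and $k$ is fixed, then $\Pr(N\cap N'\ne\emptyset)\to0$.

For step (3), let $\Theta$ denote the partition and the split randomness of a tree. The expectation $\mathbb E_\Theta$ keeps the data and $X$ fixed.

**Lemma 6.** Let $D\ge2$ and let $k$ be fixed. Let $\psi=\psi_n(X,\hat\eta)\in[-1,1]$. Let $\bar\psi$ be its mean when the labels indexed by $N$ are redrawn independently from the laws $\eta(X_i)$. Then $\mathbb E_\Theta(\psi-\bar\psi)\to0$ in probability.

**Theorem 1.** Suppose that $B_1,B_2$ are bounded and $s/n\to\rho\in(0,1)$. For $D\ge2$, the MRF is consistent for every distribution in which $X$ has a density if and only if
$$k/n\to0,\qquad tk\to\infty,\qquad tB_3^2\to\infty.$$
For $D=1$, the same statement holds with $k\to\infty$ in place of $tk\to\infty$.

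In particular, for $D\ge2$, the setting $k=5$, $B_1=B_2=10$, $B_3=\infty$, $\rho=1/2$ of [1] is consistent whenever $t\to\infty$, however slowly. The density assumption cannot be dropped for fixed $k$, because on the diagonal of the cube the algorithm reduces to its one-dimensional version.

### 4.2 Privacy-Preservation

The privacy theorem of [1] sets $B_3=\epsilon/t$. We do not use that theorem, but its calibration has the following consequence.

**Corollary 1.** If $B_3=\epsilon/t$, then for every data set and test point, each class is elected with probability at least $K^{-2}\exp(-(e^{\epsilon/2}-1)^2/t)$. Hence, for bounded $\epsilon$, no choice of the other parameters gives consistency for all distributions with a density.

## 5 Conclusion

We determined the leaf sizes, ensemble sizes and label parameters for which the MRF is consistent over all distributions with a density. From dimension two onwards, additional trees can replace growing leaves. The proof applies to any splitting rule with the three properties in Section 3.2. It gives convergence of the expected error. Rates, almost sure convergence and unbounded $B_1,B_2$ are not treated.

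# Appendix

## A Omitted Proofs

We begin with two bounds on the counts. A free split multiplies the count by at most $2/3$. The path therefore spends at most $1/p$ steps on average in each range $(M(3/2)^i,M(3/2)^{i+1}]$. Hence

$$\mathbb E\sum_{\ell<\ell(M)}m_\ell^{-a}\le CM^{-a},\qquad a\in\{1/2,1\}.\tag{2}$$

This bound also holds for the path to a given point, conditionally on the data and the partition.

On the tagged path, the conditional mean of $1/m_{\ell+1}$ is $2/m_\ell$ when $m_\ell\ge2$. Summing the increments and using (2) gives

$$\mathbb E[1/m_{\ell(M)+i}]\le C2^i/M\qquad(i\ge0,\ M\le s).\tag{3}$$

In particular, the expected number of $M$-cells is $s\,\mathbb E[1/m_{\ell(M)}]\le Cs/M$.

### A.1 The Proof of Lemma 1

Put $\lambda=\log(2\Lambda)$. Condition on the history at step $\ell$ and on the coin $\xi$. Compare the joint law of the hidden object and the split with a product law. In this product, the hidden object has its reference law. The split is uniform if $\xi=0$, and has the free law otherwise. The relative entropy between the two joint laws is at most $H_\ell+\lambda\mathbb I\{\xi=0\}$.

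The new record is a function of the hidden object and the split. Under the product law and given this record, the hidden objects of the two children are independent and have their reference laws:

- For the plain and informed histories, once the pivot is given, the record only confines each remaining hidden point to one child.
- For the rank history, sort the points by the split feature. Their other coordinates and their labels remain i.i.d.

Let $H^-,H^+$ be the relative entropies of the two children given the record. The chain rule, data processing and superadditivity give

$$\mathbb E[H^-+H^+\mid\text{history},\xi]\le H_\ell+\lambda\mathbb I\{\xi=0\}.\tag{4}$$

The choice of the child reveals nothing further, because it depends only on the recorded counts.

(a) By (4), the conditional mean of $H_{\ell+1}/m_{\ell+1}$ is at most $(H_\ell+\lambda)/m_\ell$. Thus
$$\mathbb EH_{\ell(M)}\le M\lambda\,\mathbb E\sum_{\ell<\ell(M)}m_\ell^{-1}\le C.$$
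Likewise, the conditional mean of $H_{\ell+1}m_{\ell+1}^{-1/2}$ is at most $(\theta H_\ell+\lambda)m_\ell^{-1/2}$, where $\theta=1-p+p\sqrt{2/3}<1$. The finite quantity $\Sigma=\mathbb E\sum_{\ell<\ell(M)}H_\ell m_\ell^{-1/2}$ therefore satisfies $\Sigma\le\theta\Sigma+CM^{-1/2}$. Together with (2), this proves (a).

(b) By (4), a free step multiplies the conditional mean of $H$ by at most $2/3$, and any other step adds at most $\lambda$. These bounds persist when we condition on later coins, which are independent of everything so far.

Call a block successful if all its coins equal the target. This has probability $(p/D)^L$, independently of the past. Let $a_i$ be the mean of $H$ at the start of block $i$, given that all earlier blocks failed. Given that a block fails, its first coin is nonzero with probability at least $p(1-1/D)\ge p/2$. Hence
$$a_{i+1}\le(1-p/6)a_i+\lambda L,$$
and so $a_i\le\mathbb EH_\sigma+6\lambda L/p$ for all $i$. The successful block contributes the factor $(2/3)^L$.

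Finally, revealing one indicator increases $\mathbb EH_\sigma$ by a conditional mutual information, which is at most $\log2$. Inequality (4) is unaffected, since later splits use fresh randomness. ∎

### A.2 The Proof of Lemma 2

Let $\Delta_\ell$ be the largest, over the features, of the Kolmogorov distances between the empirical marginal of the structure points in $A_\ell$ and the marginal of $\mu(\cdot\mid A_\ell)$. Use the plain history, and let $\tilde\Delta$ be the same quantity for the $h$ hidden points.

Under the reference law, the DKW inequality gives $\mathbb Ee^{h\tilde\Delta^2}\le3D$. The actual conditional mean of $h\tilde\Delta^2$ is therefore at most $H_\ell+\log(3D)$. Since $m_\ell\Delta_\ell\le h\tilde\Delta+D$, the conditional mean of $\Delta_\ell$ is at most $C(1+H_\ell)m_\ell^{-1/2}$.

Given the data and the split, the mean of $|v_\ell/u_\ell-1|$ over the choice of the child is at most $2\Delta_\ell$. Lemma 1(a) now yields

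$$\mathbb E\sum_{\ell<\ell(M)}\big(\Delta_\ell+|v_\ell/u_\ell-1|\big)\le CM^{-1/2}.\tag{5}$$

(a) Given the data and the trees, the likelihood ratio of the law of $Q_M(X)$ to that of $A_{\ell(M)}$ is $\prod_{\ell<\ell(M)}v_\ell/u_\ell$. Their expected total variation distance is
$$\mathbb E\Big(1-\prod v_\ell/u_\ell\Big)_+\le\mathbb E\sum|v_\ell/u_\ell-1|\le CM^{-1/2}.$$

(b) The inequality $\sum|v_\ell/u_\ell-1|\le1/4$ implies regularity. Apply Markov's inequality to (5), and then apply (a).

(c) Given the full tree, the number of estimation points in a child $B$ is binomial. Since $\mathbb E(1+\operatorname{Bin}(a,q))^{-1}\le1/(aq)$, this number is below $k$ with probability at most $k/((n-s)\mu(B))$.

Write $\bar r=\min(r,m_\ell-r)$. On a regular path, if $\bar r\ge2m_\ell\Delta_\ell$, both children have mass at least $\bar r/(4s)$. Using $\min(1,y)\le\sqrt y$, we bound the conditional rejection probability by
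$$\mathbb I\{\bar r<2m_\ell\Delta_\ell\}+C\sqrt{k/\bar r}.$$
By (1), its mean over the split is at most $C\Delta_\ell+C\sqrt{k/m_\ell}$. Sum over $\ell<\ell(M)$ using (2) and (5), and then use (a) and (b).

(d) Enlarging $M$ to $\lceil\sqrt{MM'}\rceil$, we may assume $M\to\infty$. By (a), it then suffices to treat the tag. For each fixed $i$, (3) shows that at least $i$ steps separate $\ell(M')$ from $\ell(M)$ with probability tending to one. Each step at least halves a given side with conditional probability at least $p/(3D)$. This proves the first assertion. Taking $M'=s$ gives the assertion about diameters.

Let $f_c$ be the density of the measure $\Pr(X\in\cdot\,,Y=c)$, and let $f_{c,A}$ be its average over $A$. Then
$$\mu(A)\iota(A)\le\sum_c\int_A|f_c-f_{c,A}|.$$
Approximate each $f_c$ in $L^1$ by a continuous function. Since averaging is an $L^1$ contraction, the sum of the right side over disjoint boxes of diameter at most $\delta$ tends to zero with $\delta$, uniformly over such families. The remaining cells have vanishing expected total mass. Hence $\mathbb E\iota(Q_M(X))\to0$. ∎

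### A.3 The Proof of Lemma 3

Choose a continuous $\tilde\eta$ with values in $[0,1]^K$ such that $f=\|\eta-\tilde\eta\|_1$ has arbitrarily small $\mu$-mean.

*Fixed $k$.* Except with probability $C\sqrt{k/M}$, the leaf lies in $Q_M(X)$ and this cell has mass at most $2M/s$. Such a cell contains at most $CM$ estimation points in expectation. Thus $|N|$ is bounded in probability.

On the same event, the expectation of the sum in the lemma is at most $CM\,\mathbb E\|\eta(\tilde X)-\eta(X)\|_1$, where $\tilde X$ is drawn from $\mu(\cdot\mid Q_M(X))$. The variable $\tilde X$ has law $\mu$, and $\tilde X-X\to0$ in probability. Approximation by $\tilde\eta$ shows that this expectation tends to zero. Now let $M\to\infty$.

*Diverging $k$.* Lemma 2(c,d) with $M=\lfloor\sqrt{ks}\rfloor$ shows that the leaf diameter tends to zero in probability. It remains to bound the mean of $|N|^{-1}\sum_{i\in N}f(X_i)$.

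Fix $M$. The leaf of $X$ can lie in $Q_M(X)$ only if that cell has at least $k$ estimation points. This has probability at most $CM^{-1/2}+CM/k$. Every other leaf is a union of $M$-cells. Let $\mu_E$ be the empirical law of the estimation positions. These other leaves contribute at most
$$\mathbb E\Big[\mu_E(f)+K\sum_{M\text{-cells }B}|\mu(B)-\mu_E(B)|\Big]\le\mu(f)+CKM^{-1/2}.$$
Here we used the independence of $\mu_E$ and the full tree, the Cauchy–Schwarz inequality, and the bound $Cs/M$ on the expected number of cells. Let $n\to\infty$, then $M\to\infty$, and then $\mu(f)\to0$. ∎

### A.4 The Proof of Lemma 4

Call $Z$ *$(w,c)$-unpredictable from $V$* if every function of $V$ misses it by more than $w$ with probability at least $c$. Independent randomization does not help a predictor. We use the following hybrid principle.

> Let $V,U_1,\dots,U_J$ be independent. If $Z$ is $(2Jw,c)$-unpredictable from $V$, then for some $i$ it is $(w,c/(2J))$-unpredictable from $(V,U_{-i})$.

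To prove it, replace the $U_i$ by independent copies, one at a time. At each stage, draw $Z$ afresh from its conditional law. If the conclusion failed, consecutive draws would differ by more than $2w$ with probability less than $c/J$. The first and last draws would then differ by more than $2Jw$ with probability less than $c$. They are independent given $V$, which contradicts the hypothesis.

**Step 1: no side information.** Suppose that there are no fixed points. We show that, for each $w$ and all large $h$, the variable $Z$ is $(w,1/5)$-unpredictable from a constant.

By exchangeability we may regard the tag as uniform. Apply Lemma 1(b) to the rank history with $\sigma=0$. Choose target $1$ if the running sum in $Z$ is nonpositive, and target $2$ otherwise. Take $L$ such that $L\log(3/2)>w$ and $\mathbb E\sqrt{H_\tau}\le1/20$.

The law of $\tau$ does not depend on $h$. By (3), $\Pr(m_\tau\ge2)\ge9/10$ for large $h$. On this event, the running sum at time $\tau$ exceeds $w$ in absolute value. Under the reference law, the rest of the sum is symmetric, by exchanging features $1$ and $2$. Therefore
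$$\Pr(|Z|>w)\ge\tfrac12\cdot\tfrac9{10}-\tfrac1{20}=\tfrac25.$$
The law of $Z$ is itself symmetric, so each tail has probability at least $1/5$. This proves the claim.

The ranks $R_1,\dots,R_D$ of the tag are independent and uniform. The hybrid principle gives the following consequence. For each $w$ and every sufficiently large node size $q$, there is a feature $j=j(q)$ such that
$$Z\text{ is }\big(w,\tfrac1{10D}\big)\text{-unpredictable from }R_{-j}.\tag{6}$$

**Step 2: the position of the tag is known.** Now allow fixed points. Let $m$ be the total count, and put $\bar q=\lfloor m/(8D+8)\rfloor$. Fix an integer $q\in[\bar q/2,\bar q]$, and let $j=j(q)$.

Call the tag *clear* if, in the order of feature $j$, there are at least $\bar q$ random points on each side of it before any fixed point or end. At most $(2D+2)\bar q\le m/4$ positions are not clear. Hence the tag is clear with probability at least $1/2$.

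Condition on all $j$-th coordinates, and suppose that the tag is clear. For $1\le a\le q$, consider the window of $q$ consecutive points in which the tag has position $a$. Let $E_{q,a}$ be the event that the first two splits isolate this window, by cutting feature $j$ first at its upper end and then just below it. By (1), $E_{q,a}$ has probability at least $(\Lambda Dm)^{-2}$ given all the data.

On $E_{q,a}$, the statistic $Z$ differs by at most $\log(2m/\bar q)\le C$ from the statistic $Z^{q,a}$ of a fresh tree grown on the window.

Take $a$ uniform. The tagged pattern of the window then has exactly the law considered in (6). The order statistics of its other coordinates are independent of $a$ and of the tagged pattern. Together with $R_{-j}$, they determine $X_1$. Thus (6) applies to any predictor $\zeta(X_1)$, and gives
$$\sum_{a=1}^q\Pr\big(\text{clear},\ |Z^{q,a}-\zeta(X_1)|>w\big)\ge\frac q{20D}.$$
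The events $E_{q,a}$ are disjoint. Summing over $q$ yields
$$\Pr(|Z-\zeta(X_1)|>w-C)\ge\frac{(\bar q/2)^2}{20D(\Lambda Dm)^2}\ge c_1>0,$$
where $c_1$ depends only on $D$ and $\Lambda$.

**Step 3: the points outside $I$ are known.** Divide points $2,\dots,h$ into $J$ groups of size at most $h/J+1$, and add $Y_1$ to the first group. Apply the hybrid principle with $V=X_1$, using Step 2 with $w=2JW+C$. For some group, $Z$ is $(W,c_1/(2J))$-unpredictable from everything outside that group. By exchangeability, we may take its points to lie in $I\setminus\{1\}$. The predictor in the lemma uses neither these points nor $Y_1$. ∎

### A.5 The Proof of Lemma 5

It suffices to work along a subsequence on which all the limits
$$\gamma(M,w)=\lim_n\Pr\big(Q_M(X)\subset Q'_w(X)\big),\qquad M,w\in\mathbb N,$$
exist. They are nonincreasing in $M$ and nondecreasing in $w$. Put $\gamma(M)=\sup_w\gamma(M,w)$ and $\gamma=\inf_M\gamma(M)$. Steps 1–4 show that $\gamma=0$.

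Fix a small $\delta>0$. Below, $O(\delta)$ denotes a quantity bounded by $C\delta$ for all large $n$.

**Step 1: two nearly equal events.** Choose $M_0\ge\delta^{-2}$ with $\gamma(M_0)\le\gamma+\delta$. Then choose $w\ge M_0$ with $\gamma(M_0,w)\ge\gamma-\delta$. Set
$$W=\log(8w)+\log M_0+1,\qquad J=\lfloor2/(1-\rho)\rfloor+1.$$
We shall choose $M\ge M_0$ in Step 2. Given $M$, choose $w'\ge w$ with $\gamma(M,w')\ge\gamma-\delta$. Define
$$F=\{A_{\ell(M_0)}\text{ lies in a }w\text{-cell of }T'\},\qquad G=\{A_{\ell(M)}\text{ lies in a }w'\text{-cell of }T'\}.$$
Both events imply that $A_{\ell(M_0)}$ lies in a $w'$-cell of $T'$. By Lemma 2(a), this last event has probability at most $\gamma+O(\delta)$, while $F$ and $G$ each have probability at least $\gamma-O(\delta)$. Hence
$$\Pr(G)\ge\gamma-O(\delta),\qquad\Pr(G\setminus F)=O(\delta).\tag{7}$$

**Step 2: a nearly unbiased node.** Add $\mathbb I_G$ to the plain history at time $\ell(M)$. The informed history already contains it. Define $\tau$ as in Lemma 1(b), with $\sigma=\ell(M)$ and target $1$. By Lemma 1, we can choose $L$, independently of $M$ and $n$, such that $\mathbb EH_\tau\le\delta^2$ for both histories.

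Let $h$ be the number of structure points in $A_\tau$ that have not been pivots. Call such a point *shared* if its index lies in $S'$, and *private* otherwise. By (3), $h\to\infty$ in probability as $M\to\infty$, uniformly over $n$ with $s\ge M$. The set $S'$ is independent of $T$ and its tagged path. The private count is therefore conditionally hypergeometric, with mean $h(1-s/n)$ and variance at most $h$. Choose $M$ so large that, except with probability $O(\delta)$,
$$h>\max(M_0,D,h_0),\qquad\#\{\text{private points}\}\ge h/J+2,\tag{8}$$
where $h_0$ is the threshold of Lemma 4 for $W$ and $J$.

By Lemma 2, there is a sequence $\iota_n\to0$ such that, except with probability $O(\delta)$,
$$\text{the tagged path is }M_0\text{-regular and }\iota(A_{\ell(M)})\le\iota_n.\tag{9}$$
Under (9), every node from $A_{\ell(M)}$ to $A_{\ell(M_0)}$ carries at least a fraction $1/(4M)$ of the mass of $A_{\ell(M)}$. Each of these nodes therefore has $\iota=o(1)$. Their volume ratios also agree with their mass ratios up to factors $1+o(1)$.

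Let $\mathcal A$ be the event that (8) holds and $\iota(A_\tau)\le\delta/M$. It is determined by the plain history at time $\tau$. Since (8) implies $\tau<\ell(M_0)$, we have $\Pr(\mathcal A^c)=O(\delta)$.

**Step 3: on $F$, the second tree predicts $Z$.** For a box $B$, let $\alpha(B)$ be the logarithm of the ratio of its first side to its second side. Let $x$ be the position of the tag. Compute $Z$ starting from $A_\tau$, and put
$$\zeta=\alpha(Q'_w(x))-\alpha(A_\tau).$$

By Lemma 2(b,d), except with probability $O(\delta)$, we have $s\mu(Q'_w(X))\le2w$, $s\mu(Q_{M_0}(X))\ge1/2$ and $\iota(Q'_w(X))\le1/(8w)$. In that case, $Q_{M_0}(X)\subset Q'_w(X)$ implies $|Q'_w(X)|\le8w|Q_{M_0}(X)|$. Whether this implication fails is determined by the trees and the $M_0$-cell, so Lemma 2(a) transfers the bound to the tag. Thus, on $F$ and outside an event of probability $O(\delta)$,
$$|\alpha(A_{\ell(M_0)})-\alpha(Q'_w(x))|\le\log(8w).$$

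Under (8),
$$\alpha(A_{\ell(M_0)})-\alpha(A_\tau)=\sum_{\tau\le\ell<\ell(M_0)}e(j_\ell)\log\frac{|A_{\ell+1}|}{|A_\ell|}.$$
This sum has at most $M$ terms. Under (9), replacing volumes by masses changes it by $o(1)$, and replacing masses by counts changes it by at most $1/3$. The remaining terms of $Z$ have total absolute value at most $\log M_0$. Hence $\Pr(F,\ |Z-\zeta|>W)=O(\delta)$. By (7),
$$\Pr(G,\ |Z-\zeta|>W)=O(\delta).\tag{10}$$

**Step 4: such a prediction must often fail.** Let $\nu$ be a homogeneous law closest to $P_{A_\tau}$. Keep the pivots and the shared points fixed. Consider the experiment that draws the private points i.i.d. from $\nu$, picks a uniform tag in the node, and completes the tree.

Let $\Pi\in[0,1]$ be the smallest probability, in this experiment, that a function of the tag's index and position misses $Z$ by more than $W$. It is a function of the plain history and the shared points. The minimum is attained measurably, since $Z$ has finitely many values.

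Given the informed history, $\zeta$ is a function of $x$. On $\mathcal A$, the conditional law of the private points is within total variation $\sqrt{H_\tau}+\delta$ of the i.i.d. law from $\nu$. Hence
$$\Pr(G,\ |Z-\zeta|>W)\ge\mathbb E[\Pi\,\mathbb I_{G\cap\mathcal A}]-2\delta.$$

Next condition on the plain history, which determines $G\cap\mathcal A$. At a further cost of $2\delta$, we may replace the shared points by i.i.d. points from $\nu$. The tag is private with probability at least $1/(2J)$. By (8) and Lemma 4, the conditional mean of $\Pi$ is then at least $c/(2J)$. Therefore
$$\Pr(G,\ |Z-\zeta|>W)\ge\frac c{2J}\Pr(G\cap\mathcal A)-4\delta.$$
With (7) and (10), this gives $\gamma=O(\delta)$. The constants do not depend on $\delta$, so $\gamma=0$.

**Step 5: the overlap vanishes.** Now fix arbitrary $M_0\le M$ and $\kappa,\delta\in(0,1)$, and evaluate all cells at $X$. Put $\omega(\delta)=\sup\{\mu(B):|B|\le\delta\}$, the supremum being over Borel sets. It tends to zero with $\delta$. For a sufficiently large $w$ and all large $n$, the following hold.

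- $|Q_{M_0}|\ge(\delta/M)|Q_M|$, except with probability $\omega(\delta)$. Indeed, an $M$-cell contains at most $M$ of the $M_0$-cells, so the exceptional cells have total volume at most $\delta$.
- The distance from $X$ to each face of $Q'_w$ exceeds $\delta$ times the corresponding side, except with probability $\omega(2D\delta)$.
- Each side of $Q'_{M_0}$ is at most $\kappa\delta^2/M$ times that of $Q'_w$, except with probability $\delta$, by Lemma 2(d).

Suppose also that $|Q_{M_0}\cap Q'_{M_0}|\ge\kappa|Q_{M_0}|$. Then, in every coordinate,
$$\operatorname{side}(Q_M)\le\frac M\delta\operatorname{side}(Q_{M_0})\le\frac M{\kappa\delta}\operatorname{side}(Q'_{M_0})\le\delta\operatorname{side}(Q'_w).$$
It follows that $Q_M\subset Q'_w$. Consequently,
$$\limsup_n\Pr\big(|Q_{M_0}\cap Q'_{M_0}|\ge\kappa|Q_{M_0}|\big)\le\gamma(M)+\omega(\delta)+\omega(2D\delta)+\delta.$$
The right side can be made arbitrarily small. Since $\iota(Q_{M_0})\to0$, we obtain $\mu(Q_{M_0}\cap Q'_{M_0})/\mu(Q_{M_0})\to0$ in probability.

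The points outside $S\cup S'$ are independent of $(T,T',X)$. Lemma 2(b,c) therefore gives
$$\Pr(N\cap N'\ne\emptyset)\le C\sqrt{k/M_0}+CM_0\,\mathbb E\frac{\mu(Q_{M_0}\cap Q'_{M_0})}{\mu(Q_{M_0})}.$$
Let $n\to\infty$ and then $M_0\to\infty$. ∎

### A.6 The Proof of Lemma 6

Since $|N|$ is bounded in probability, it suffices to treat
$$V_\Theta=(\psi-\bar\psi)\,\mathbb I\{|N|\le a\},\qquad V=\mathbb E_\Theta V_\Theta$$
for a fixed $a$. Condition on $X$ and on all positions. The labels are then independent, and we use their orthogonal decomposition and $L^2$ norm. For fixed $\Theta$, the set $N$ depends only on the labels in $S$, and it is disjoint from $S$. Fix an integer $d$.

*High degrees.* The function $V_\Theta$ is a sum of terms, each depending on the labels in $S$ and on at most $a$ others. Hence $(V_\Theta)_U=0$ unless $|U\setminus S|\le a$. Let $\beta_d$ be the probability that a given set of $d$ indices has at most $a$ elements outside $S$. The Cauchy–Schwarz inequality gives
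$$\sum_{|U|>d}\|V_U\|^2\le\beta_d\,\mathbb E_\Theta\|V_\Theta\|^2\le4\beta_d.$$

*Low degrees.* For each possible value $B$ of $N$, expose the labels in $B$ in index order. This writes $\psi-\bar\psi=\sum_{i\in B}g_{B,i}$ on $\{N=B\}$. Each $g_{B,i}$ is a function of the labels in $B$, is bounded by $2$, and has mean zero in $Y_i$. Set
$$F_i=\sum_{B\ni i,\ |B|\le a}\Pr\nolimits_\Theta(N=B)\,g_{B,i},\qquad w_i=\Pr\nolimits_\Theta(i\in N,\ |N|\le a).$$
Then $V=\sum_iF_i$ and $|F_i|\le2w_i$. The probability $\Pr_\Theta(N=B)$ does not depend on the labels in $B$. Thus $F_i$ has mean zero in $Y_i$, and $(F_i)_U=0$ unless $i\in U$. It follows that
$$\sum_{|U|\le d}\|V_U\|^2\le d\sum_i\|F_i\|^2\le4d\sum_i\|w_i\|^2.$$

Remove the conditioning. Since $\mathbb E\sum_iw_i^2\le a\Pr(N\cap N'\ne\emptyset)$, we obtain
$$\mathbb EV^2\le4da\Pr(N\cap N'\ne\emptyset)+4\beta_d.$$
The first term vanishes by Lemma 5. Also $\beta_d\to\Pr(\operatorname{Bin}(d,1-\rho)\le a)$ as $n\to\infty$, and this limit tends to zero as $d\to\infty$. ∎

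### A.7 The Proof of Theorem 1

Put $b=\min(1,B_3)$. Any two vote probabilities of a leaf differ by at most $b$. If all labels in a leaf equal $a$, then for $c\ne a$,
$$\pi_a-\pi_c\ge(1-e^{-B_3/2})/K\ge b/(3K).\tag{11}$$
Given the data and $X$, the $t$ votes are i.i.d., with probabilities $q_c=\mathbb E_\Theta\pi_c(\hat\eta)$.

**Sufficiency.** Passing to subsequences, we may assume that each of $k$ and $t$ is either constant or divergent. Fix a class $c$. Let $O(x)$ be the set of maximizers of $\eta(x)$, and put $g(x)=\max_a\eta_a(x)-\eta_c(x)$. It suffices to show that
$$\Pr(c\text{ is elected},\ g(X)>0)\to0.$$
We work on $\{g(X)>0\}$ and write $g=g(X)$. Define
$$\psi=\frac1b\Big(\frac1{|O(X)|}\sum_{a\in O(X)}\pi_a(\hat\eta)-\pi_c(\hat\eta)\Big)\in[-1,1],\qquad\Psi=\mathbb E_\Theta\psi.$$
If $c$ is elected, it has at least the average number of votes of the optimal classes. When $\Psi>0$, Chebyshev's inequality bounds the conditional probability of this by $1/(tb^2\Psi^2)$.

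If $t\to\infty$, then $tb^2\to\infty$. In that case it is enough to prove
$$\lim_{\delta\downarrow0}\limsup_n\Pr(g>0,\ \Psi\le\delta)=0.\tag{12}$$

*Case $k\to\infty$.* Given the positions, the structure labels and $\Theta$, the labels in $N$ are independent. Lemma 3 and Chebyshev's inequality give $\hat\eta\to\eta(X)$ in probability.

With probability tending to one, every maximizer of $\hat\eta$ is optimal, and every optimal class exceeds $\hat\eta_c$ by at least $g/2$. Then $\psi\ge(1-e^{-g/4})/K^2$, which gives (12). On the same event, $\pi_c\le e^{-B_3g/4}$. If $t$ is constant, then $B_3\to\infty$, and with probability tending to one no tree votes for $c$.

*Case $k$ constant.* Here $D\ge2$ and $t\to\infty$. Suppose first that the leaf has $h$ i.i.d. labels with law $\eta(X)$, and let $a\in O(X)$. Pair the count vectors that differ by exchanging the counts of $a$ and $c$. Every pair contributes a nonnegative amount to $\mathbb E(\pi_a-\pi_c)$.

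The pair in which all labels are $a$ or all are $c$ has probability difference $\eta_a^h-\eta_c^h\ge gK^{-h}$. By (11), the mean of $\psi$ is therefore at least $gK^{-h-1}/3$. Comparing product laws in total variation gives
$$\bar\psi\ge\tfrac13gK^{-|N|-1}-\sum_{i\in N}\|\eta(X_i)-\eta(X)\|_1.$$
Since $\bar\psi$ is bounded, Lemmas 3 and 6 imply
$$\Psi\ge\tfrac13g\,\mathbb E_\Theta K^{-|N|-1}-o_P(1).$$
As $|N|$ is bounded in probability, (12) follows.

**Necessity.** The same pairing argument shows that if $q_a\ge q_c$, then $c$ is elected with conditional probability at most $1/2$. We work along a subsequence on which one of the conditions fails.

*(i) $tB_3^2$ is bounded.* Each $q_c$ is within a factor $e^{B_3/2}$ of $1/K$. The $\chi^2$ divergence of the uniform law from $q$ is thus at most $(e^{B_3/2}-1)^2$. Uniform votes elect each class with probability $1/K$. The Cauchy–Schwarz inequality for the product laws gives
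$$\Pr(c\text{ is elected}\mid\text{data},X)\ge K^{-2}\exp\big(-t(e^{B_3/2}-1)^2\big).\tag{13}$$
This is bounded away from zero, so consistency fails for $Y\equiv1$.

*(ii) $k\ge\kappa n$ for some $\kappa>0$.* Let $X$ be uniform. Let $Y=2$ on a set of volume $\kappa/4$, and $Y=1$ elsewhere. With probability tending to one, fewer than $k/2$ observations have label $2$. Then $q_1\ge q_2$ everywhere, and the excess risk is at least $\kappa/8-o(1)$.

In the remaining two cases, $X$ is uniform and $Y$ is independent of $X$, with $\Pr(Y=1)=2/3$ and $\Pr(Y=2)=1/3$.

*(iii) $t$ and $k$ are constant.* One tree votes for class $2$ with probability at least $\mathbb E3^{-|N|}/K$. This is bounded away from zero by Lemma 3. By Jensen's inequality, so is the probability $\mathbb Eq_2^t$ that all trees vote for class $2$.

*(iv) $D=1$ and $k$ is constant.* Condition on the data and $X$, and fix a large $L$. Consider the following event for the partition. For every $d\ge L$, every run of $\lceil\sqrt d\rceil$ consecutive observations, among the $d$ nearest on each side of $X$, has a structure proportion in $[\rho/2,(1+\rho)/2]$. By Hoeffding's inequality for sampling without replacement, for large $n$ it fails with probability at most $\sum_{d\ge L}4de^{-\sqrt d/C}$.

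On this event, a node containing $X$ and $d\ge L$ observations has $m\ge\rho d/4$ structure points. If $L$ is large in terms of $k$, any child with at least $\lceil\sqrt d\rceil$ structure points has at least $k$ estimation points. By (1), the split is rejected with probability at most $C\sqrt d/m\le Cm^{-1/2}$.

By (2), the leaf of $X$ therefore contains fewer than $L$ observations, except with a probability $\beta(L)$ that tends to zero as $L\to\infty$, uniformly in the data.

With probability at least $3^{-2L}$, the $L$ nearest observations on each side of $X$ all have label $2$. Then (11) gives
$$q_2-q_1\ge b\Big(\frac{1-\beta(L)}{3K}-\beta(L)\Big)\ge0$$
for a sufficiently large fixed $L$. Thus the forest misses the Bayes class with probability at least $3^{-2L}/2$. ∎

### A.8 The Proof of Corollary 1

Inequality (13) uses only the prediction rule. Substitute $B_3=\epsilon/t$ and apply the convexity bound $e^{\epsilon/(2t)}-1\le(e^{\epsilon/2}-1)/t$. For $Y\equiv1$, the resulting bound is a lower bound on the excess risk. ∎
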